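\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib}
\usepackage[colorlinks,breaklinks]{hyperref}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\renewenvironment{proof}{\noindent\textbf{Proof.}}{~~\rule[-1pt]{6pt}{6pt}\bigskip}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Expect}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Price of Affine Invariance in Smooth Convex Minimization}
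\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of requiring a black-box method to be affine invariant. Consider convex problems in $\reals^n$ with an $L$-Lipschitz gradient and a feasible set inside a Euclidean ball of radius $R$. Let $\eps$ be the target precision, and suppose that $K=LR^2/\eps$ lies in $[1,n^2]$. Nesterov's method solves these problems with $O(\sqrt K)$ gradients. We prove that every affine invariant method needs $\Omega(\min\{K,(nK/\log n)^{1/3}\})$ oracle calls in the worst case, even if it is randomized, knows the feasible set and uses an arbitrary local oracle. This is tight up to a factor $(\log n)^{1/3}$: a deterministic invariant method, with unrestricted computation between calls, needs only $O(\min\{K,(nK)^{1/3}\})$ gradients. The Frank--Wolfe method is therefore optimal among invariant methods when $K\le\sqrt{n/\log n}$, and the largest slowdown forced by invariance is of order between $(n/\log n)^{1/4}$ and $n^{1/4}$.
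\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}
This paper is about the oracle complexity of the problem
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
where $Q\subset\reals^n$ is a known convex body and $f$ is a convex function available through an oracle. If $\nabla f$ is $L$-Lipschitz in the Euclidean norm and $Q$ lies in a ball of radius $R$, the method of \citet{Nest83,Nest05} reaches precision $\eps$ after $O(\sqrt K)$ iterations, where
\[
K\triangleq LR^2/\eps .
\]
A change of coordinates can make $K$ arbitrarily large without changing the problem.

\citet{AGJ18} remove this dependence on coordinates. For a symmetric body $Q$, they measure smoothness in the Minkowski gauge of $Q$ and derive the prox function from that gauge. The resulting method is affine invariant and stops after $\sqrt{4L_Q\Delta_Q/\eps}$ iterations, where $L_Q$ is the Lipschitz constant of $\nabla f$ in the gauge and $\Delta_Q\le n$ is a regularity constant of the body. On $\ell_p$ balls, this method and its extension to uniformly convex prox functions are optimal up to logarithms, in high dimension, for objectives with bounded $L_Q$. Their conclusion leaves open whether invariance remains a good principle on other bodies, and in particular whether their choice of norm gives the best bound available to Nesterov's method.

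The gauge is easily seen not to be the best norm for every objective (Example~\ref{ex:gauge}). The real question is whether some other invariant method, free to learn a norm from its oracle calls, can close the gap. An invariant method behaves identically in all coordinates. To match the bound $O(\sqrt K)$, it must therefore compete with Nesterov's method run in the best coordinates for each problem, without being told which they are. We show that this is impossible, and by how much. For $1\le K\le n^2$, the number $\mathcal N$ of oracle calls needed by the best affine invariant method satisfies
\begin{equation}\label{eq:main}
c\,\min\Big\{K,\Big(\frac{nK}{\log n}\Big)^{1/3}\Big\}\;\le\;\mathcal N\;\le\; C\,\min\big\{K,(nK)^{1/3}\big\}
\end{equation}
with absolute constants $c,C>0$. The lower bound is our main result. It holds for randomized methods and for every local oracle, so higher derivatives do not help. The term $K$ is the complexity of the invariant method of \citet{FW56}, see \citep{Jagg13}, which thus cannot be accelerated in high dimension without giving up invariance. The upper bound counts oracle calls only.

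The lower bounds of \citet{NY83}, \citet{GN15} and \citet{DG20} concern classes defined by a norm that is announced to the method. For example, \citet{GN15} obtain the Frank--Wolfe rate on the cube, up to a logarithm, for objectives that are smooth in $\ell_\infty$. Such bounds do not separate invariant methods from the others. For a separation, each hard problem must be easy in some Euclidean norm, and the feasible set must not disclose that norm. We are not aware of an earlier lower bound of this kind. It is a price of adaptivity in the sense of \citet{CH24}, who study unknown scalar parameters in stochastic optimization.

Our construction arranges nearly orthogonal frames along a tree, so that one polytope fits inside exponentially many thin ellipsoids. The idea of controlling variation along every branch comes from the tree space of \citet{Jame74}. On each branch we place a smoothed maximum of shifted linear forms, as in \citep{NY83,GN15}. To reach the right dependence on $n$, we add a smooth version of the wall function that \citet{BJLLS19} introduced for parallel optimization. We also use random shifts to limit what one call reveals, as \citet{Logi26} do.

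Cube-root upper bounds have appeared in related settings. \citet{Liu23} obtain one for quadratics whose Hessian has bounded trace, and \citet{MP26} obtain one for a quasi-Newton method in fixed Euclidean coordinates. \citet{Logi26} obtain one, up to logarithms, for smooth convex functions when the smoothness metric is known. Our method must work with an unknown metric. It combines an accelerated level scheme \citep{Lan15,Logi26} with a regularized form of the inscribed ellipsoid method \citep{TKE88}. Its rank-one metric updates are analyzed through a determinant, in the spirit of \citep{DH07,DHS11}.

Section~\ref{s:model} defines the model. Section~\ref{s:lower} proves the lower bound and Section~\ref{s:upper} the upper bound. Section~\ref{s:price} combines them and returns to the choice of norm.

\section{Affine Invariant Methods}\label{s:model}
We write $|\cdot|$ for the Euclidean norm and $\|h\|_A=(h^TAh)^{1/2}$ for $A\succeq0$. Logarithms are natural and $n\ge2$. A convex differentiable function $f:\reals^n\to\reals$ is \emph{$A$-smooth} if
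\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_A^2,\qquad x,y\in\reals^n .
\]
When $A\succ0$, this implies \citep[Th.\,2.1.5]{Nest04}
\begin{equation}\label{eq:coco}
\|\nabla f(y)-\nabla f(x)\|_{A^{-1}}^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\|y-x\|_A^2 .
\end{equation}

\begin{definition}
The class $\mathcal E_n(L,R)$ consists of the problems $(Q,f)$ such that $f$ is $LI$-smooth and $Q$ lies in a Euclidean ball of radius $R$. The class $\mathcal P_n(\kappa)$ consists of the problems for which there are $A\succ0$ and $\bar x\in\reals^n$ such that $f$ is $A$-smooth and $\|x-\bar x\|_A^2\le\kappa$ for all $x\in Q$.
\end{definition}

An oracle is \emph{local} if it gives the same answer at $x$ for any two convex differentiable functions that agree near $x$. The standard example is the first-order oracle, which returns $f(x)$ and $\nabla f(x)$. A \emph{method} is given $Q$ and the parameters of the class. It calls the oracle at points of $\reals^n$, chosen from earlier answers and from a random seed, and then outputs a point. Computation between calls is free. An \emph{$\eps$-solution} is a point $x\in Q$ with $f(x)\le\min_Qf+\eps$.

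\begin{definition}
A method is \emph{affine invariant} if, for every problem $(Q,f)$ and every invertible affine map $\pi$, the image under $\pi$ of the sequence of points it generates on $(\pi^{-1}Q,f\circ\pi)$ has the same law as the sequence it generates on $(Q,f)$.
\end{definition}

The following observation turns invariance into a question about information.

\begin{lemma}\label{lem:orbit}
We have $\mathcal E_n(L,R)\subset\mathcal P_n(LR^2)$. If an affine invariant method finds an $\eps$-solution with probability at least $2/3$ in $T$ calls on all of $\mathcal E_n(L,R)$, then it does so on all of $\mathcal P_n(LR^2)$.
\end{lemma}
\begin{proof}
For the inclusion, take $A=LI$. Now let $(Q,f)\in\mathcal P_n(LR^2)$, with $A$ and $\bar x$ as in the definition, and let $\pi(y)=\bar x+\sqrt L\,A^{-1/2}y$. Then $(\pi^{-1}Q,f\circ\pi)\in\mathcal E_n(L,R)$, and the method has the same probability of success on both problems.
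\end{proof}

If $A$ is known, Nesterov's method solves a problem in $\mathcal P_n(\kappa)$ in $O(1+\sqrt{\kappa/\eps})$ iterations. For $Q=-Q$ we have $\|h\|_A^2\le\kappa\|h\|_Q^2$, where $\|\cdot\|_Q$ is the gauge, so $L_Q\le\kappa$. The bound of \citet{AGJ18} is therefore $O(\sqrt{n\kappa/\eps})$, and it can be this large.

\begin{example}\label{ex:gauge}
Let $Q=[-1,1]^n$ and $f(x)=x_1^2/2$. The matrix $A=\diag(1,1/n,\ldots,1/n)$ shows that $(Q,f)\in\mathcal P_n(2)$. On the other hand $L_Q=1$, and every prox function that is $1$-strongly convex in the gauge varies by at least $n/2$ on $Q$ \citep[Ex.\,4.1]{AGJ18}. The bound obtained from the gauge is thus of order $\sqrt{n/\eps}$.
\end{example}

\section{A Polytope that Hides the Norm}\label{s:lower}
We construct one polytope $Q$ and a family of objectives, each smooth in its own Euclidean norm, in which $Q$ has squared radius $O(m^2N)$. Each objective has $N$ levels. They can only be discovered in order, and each takes $\Omega(m)$ calls on average. The integers $m\ge100$ and $N\ge1$ are fixed until Theorem~\ref{th:lower}, and we assume that
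\begin{equation}\label{eq:H}
\mbox{either}\quad N=1\mbox{ and }m\le n,\qquad\mbox{or}\quad n\ge2^{20}mN^2\log n .
\end{equation}
Let $M=1$ if $N=1$ and $M=n^4$ otherwise, write $[m]=\{1,\ldots,m\}$, and set
\[
\delta=\frac1{4N},\qquad \mu=\frac{\delta}{4m},\qquad \beta=\frac1{\sqrt m},\qquad \zeta=\frac{\beta\delta}{16}=\frac1{64N\sqrt m}.
\]

\subsection{Choosing the Polytope}
A \emph{branch} is a word $\omega=(j_1,s_1,\ldots,j_N,s_N)$ with labels $j_k\in[M]$ and signs $s_k\in\{-1,1\}^m$. Its \emph{node} of level $k$ is the prefix $(j_1,s_1,\ldots,s_{k-1},j_k)$, which does not include $s_k$. To each node we attach a \emph{frame}, that is, an $n\times m$ matrix with orthonormal columns. We require it to be orthogonal to the frames of all earlier nodes on the branch. Let $V_k=V_k(\omega)$ be the frame at level $k$ of $\omega$, and define
\[
x_\omega\triangleq\sum_{k=1}^NV_ks_k,\qquad\mbox{so that}\quad |x_\omega|^2=mN .
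\]

\begin{lemma}\label{lem:frames}
The frames can be chosen with the following two properties.
\begin{enumerate}
\item[(i)] For every $l\ge2$, every $(j_1,s_1,\ldots,j_{l-1},s_{l-1})$ and every $z\in\reals^n$, at most $n$ labels $j_l$ satisfy $\|V_l^Tz\|_\infty>\zeta|z|$.
\item[(ii)] If the nodes of two branches $\omega,\omega'$ first differ at level $l_0$, then $\sum_{l\ge l_0}|V_l(\omega)^Tx_{\omega'}|^2\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $N=1$ there is a single node and nothing to prove, so let $N\ge2$. Draw the frames level by level. Given its ancestors, each frame is uniformly distributed in their orthogonal complement, independently of the other frames drawn so far. These complements have dimension at least $n/2$.

Let $V$ consist of $r$ uniformly random orthonormal vectors in a subspace of dimension $p\ge n/2$. For a fixed unit vector $z$ in this subspace, $|V^Tz|^2$ has the law of $b=(g_1^2+\cdots+g_r^2)/|g|^2$, where $g$ is standard Gaussian in $\reals^p$. Since $b$ is independent of $|g|$, Jensen's inequality gives $\Expect e^{pb/4}\le\Expect e^{|g|^2b/4}=2^{r/2}$. After projecting on the subspace, we obtain for every fixed $z\in\reals^n$
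\begin{equation}\label{eq:tail}
\Prob\big(|V^Tz|^2>u|z|^2\big)\le2^{r/2}e^{-nu/8},\qquad u>0 .
\end{equation}
The number of branches is $(M2^m)^N\le e^{mN\log n}\le e^n$. This also bounds the number of prefixes in (i).

For (i), note that $n\zeta^2\ge2^8\log n$ by \eqref{eq:H}. The unit sphere has a $(\zeta/2)$-net with at most $(1+4/\zeta)^n\le n^n$ points. Fix a point $z$ of the net and a prefix, and condition on the ancestors. The $M$ candidates for $V_l$ are independent. By \eqref{eq:tail} with $r=1$, each satisfies $\|V_l^Tz\|_\infty>\zeta/2$ with probability at most $\sqrt2\,m\,n^{-8}\le n^{-6}$. The probability that $n$ of them do so is at most $M^nn^{-6n}=n^{-2n}$. Hence (i) fails with probability at most $e^nn^nn^{-2n}<1/2$.

For (ii), condition on the frames of $\omega'$. The columns of $V_{l_0}(\omega),\ldots,V_N(\omega)$ are then uniformly random orthonormal vectors in the complement of the common frames. Apply \eqref{eq:tail} with $z=x_{\omega'}$, $r\le mN$ and $u=1/N$. By \eqref{eq:H}, property (ii) fails with probability at most $e^{2mN\log n}2^{mN/2}e^{-n/(8N)}<1/2$.
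\end{proof}

We fix such frames and define, with $e_i$ the coordinate vectors,
\[
Q\triangleq\conv\big(\{\pm x_\omega:\omega\mbox{ a branch}\}\cup\{\pm e_1,\ldots,\pm e_n\}\big).
\]
Next we define the norm of a branch $\omega$. Let $U$ be the $n\times mN$ matrix whose columns are the orthonormal vectors $a_{k,i}=s_{k,i}V_ke_i$, for $(k,i)\in[N]\times[m]$. Then $x_\omega=U\ones$. Define a matrix $D\succeq I$ of size $mN$ by
\[
\lambda^TD\lambda=|\lambda|^2+\sum_{k=1}^N\Lambda_k^2,\qquad\mbox{where}\quad\Lambda_k\triangleq\sum_{l\ge k}\sum_{i=1}^m\lambda_{l,i}.
\]
The diagonal entries of $D$ are at most $N+1$. We set
\[
A_\omega\triangleq17\,mN\,UD^{-1}U^T+3I .
\]
The purpose of $D$ is that a vector which is constant on a long run of levels has a small $D^{-1}$ norm.

\begin{lemma}\label{lem:radius}
For every branch $\omega$ and every $x\in Q$, we have $\|x\|_{A_\omega}^2\le54\,m^2N$.
\end{lemma}
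\begin{proof}
It is enough to check the points that generate $Q$. Since $D\succeq I$, we have $\|e_i\|_{A_\omega}^2\le17mN+3$. Now let $y=U^Tx_{\omega'}$. Let $l_0$ be the first level at which the nodes of $\omega$ and $\omega'$ differ, with $l_0=N+1$ if there is none, and let $k=\max\{l_0-1,1\}$. On levels $l<l_0$ we have $y_{l,i}=s_{l,i}s'_{l,i}$, and this equals $1$ on levels $l<k$. Let $\tilde y$ be the restriction of $y$ to the levels $l\ge k$. Lemma~\ref{lem:frames}(ii) gives $|\tilde y|^2\le2m$. For every $\lambda$,
\[
\langle\lambda,y\rangle=\Lambda_1-\Lambda_k+\langle\lambda,\tilde y\rangle\le\sqrt{2+2m}\,\|\lambda\|_D .
\]
Hence $\|y\|_{D^{-1}}^2\le3m$ and $\|x_{\omega'}\|_{A_\omega}^2\le51m^2N+3mN$.
\end{proof}

\subsection{Choosing the Objective}
An objective is specified by a branch $\omega$ and by shifts $r_{k,i}\in\{0,\ldots,m-1\}$. Define the affine \emph{pieces}, and their maximum on each level, by
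\[
p_{k,i}(x)\triangleq-\langle a_{k,i},x\rangle-k\delta-\mu r_{k,i},\qquad P_k(x)\triangleq\max_{i\in[m]}p_{k,i}(x).
\]
For a nonempty set $J\subset[N]\times[m]$, define the smoothed maximum
\begin{equation}\label{eq:F}
F_J(x)\triangleq\max\Big\{\langle\lambda,p(x)\rangle-\frac\mu2\lambda^TD\lambda\;:\;\lambda\ge0,\ \ones^T\lambda=1,\ \lambda=0\mbox{ outside }J\Big\},
\end{equation}
and write $F$ when $J=[N]\times[m]$. Thus $F_J\le F\le\max_kP_k$.

A query with a large component in unexplored directions could make a late piece maximal, which would disclose the branch. We prevent this with a wall, which grows in generic directions but stays low at $x_\omega$. For $k\in[N]$, let
\begin{align*}
B_k&\triangleq\big\{u\in\reals^n:|u|\le\beta,\ \|V_l^Tu\|_\infty\le2\beta\zeta\mbox{ for all }l\le k\big\},\\
W_k(x)&\triangleq\max_{u\in B_k}\big\{\langle u,x\rangle-\tfrac12|u|^2\big\}-2,
\end{align*}
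and write $W=W_N$. To combine $F$ and $W$ we use
\[
\smax(a,b)\triangleq\max_{0\le\theta\le1}\big\{(1-\theta)a+\theta b-\theta^2/2\big\}.
\]
This function is convex and nondecreasing in both arguments. It satisfies $a\le\smax(a,b)\le\max\{a,b\}$, and it equals $b-1/2$ when $a\le b-1$. The objective is
\begin{equation}\label{eq:f}
f\triangleq\smax(F,W).
\end{equation}
We say that level $k$ is \emph{intact} at $x$ if $P_k(x)\ge-k\delta-\delta/4$.

\begin{lemma}\label{lem:f}
The function $f$ is convex and $A_\omega$-smooth, and $f(x_\omega)\le-1$. If some level is intact at $x$, then $f(x)>-1/2$.
\end{lemma}
\begin{proof}
Convexity is clear. The conjugate of a function that is $1$-strongly convex in a norm is $1$-smooth in the dual norm. Hence $F$ is $\mu^{-1}UD^{-1}U^T$-smooth and $W$ is $I$-smooth. Let $dF$ and $dW$ be the increments of $F$ and $W$ from $x$ to $x+h$. Then
\[
|dF|\le\|U^Th\|_\infty\le\sqrt{N+1}\,\|U^Th\|_{D^{-1}},\qquad |dW|\le|h| .
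\]
We have $\smax(a,b)=a+\psi(b-a)$, where $\psi'$ is $1$-Lipschitz with values in $[0,1]$. With $\theta=\psi'(W(x)-F(x))$, it follows that
\begin{align*}
f(x+h)&\le f(x)+(1-\theta)\,dF+\theta\,dW+\tfrac12(dW-dF)^2\\
&\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\big(\mu^{-1}+2N+2\big)\|U^Th\|_{D^{-1}}^2+\tfrac32|h|^2 .
\end{align*}
Since $\mu^{-1}+2N+2\le17mN$, the function $f$ is $A_\omega$-smooth.

All pieces are at most $-1$ at $x_\omega$. For $u\in B_N$ we have $\langle u,x_\omega\rangle\le2\beta\zeta mN=1/32$, so $W(x_\omega)\le-1$ too. Thus $f(x_\omega)\le-1$. Finally, if level $k$ is intact at $x$, taking a coordinate vector for $\lambda$ in \eqref{eq:F} gives $f(x)\ge F(x)\ge-N\delta-\delta/4-\mu(N+1)/2\ge-3/8$.
\end{proof}

We now show that an intact level hides all later ones. Given $x$ and $k$, let $z$ be the component of $x$ orthogonal to the columns of $V_1,\ldots,V_k$. We call $x$ \emph{$k$-generic} if $\|V_l^Tz\|_\infty\le\zeta|z|$ for all $l>k$. We also set
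\[
J_k(x)\triangleq\big([k-1]\times[m]\big)\cup\big\{(k,i):p_{k,i}(x)\ge P_k(x)-\mu\big\}.
\]

\begin{lemma}\label{lem:local}
Suppose that $x$ is $k$-generic and that level $k$ is intact at $x$. Let $J=J_k(x)$. Then $f=\smax(F_J,W_k)$ in a neighborhood of $x$.
\end{lemma}
\begin{proof}
We start with the wall. The maximizer $u$ in $W_k(x)$ is the projection of $x$ on $B_k$. The constraints of $B_k$ involve the component of $u$ orthogonal to $V_1,\ldots,V_k$ only through its length, so this component is a nonnegative multiple of $z$. Therefore $\|V_l^Tu\|_\infty\le\beta\zeta<2\beta\zeta$ for $l>k$. By continuity of the projection, the maximizer remains in $B_N$ near $x$, so $W=W_k$ near $x$. Testing the vector $\beta z/|z|$, or $0$ if $z=0$, also gives
\begin{equation}\label{eq:wall}
W_k(x)\ge\beta|z|-5/2 .
\end{equation}

Next, let $\lambda$ be the maximizer defining $F(x')$ at some point $x'$, and suppose that $\lambda_{l,i}>0$. For all $l'\le l$ and $i'\in[m]$, the optimality conditions give
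\[
p_{l,i}(x')-\mu(D\lambda)_{l,i}\ge p_{l',i'}(x')-\mu(D\lambda)_{l',i'} .
\]
Moreover $(D\lambda)_{l',i'}=\lambda_{l',i'}+\Lambda_1+\cdots+\Lambda_{l'}\le1+(D\lambda)_{l,i}$. Hence
\begin{equation}\label{eq:active}
\lambda_{l,i}>0\quad\Longrightarrow\quad p_{l,i}(x')\ge\max_{l'\le l}P_{l'}(x')-\mu .
\end{equation}

Let $P=\max_{l\le k}P_l(x)$. Suppose first that $P_l(x)<P-\mu$ for all $l>k$. Then every piece outside $J$ violates the inequality in \eqref{eq:active} at $x$, and hence near $x$. Thus $F=F_J$ near $x$, and the claim follows.

Otherwise $P_l(x)\ge P-\mu\ge-k\delta-\delta/4-\mu$ for some $l>k$. Since $x$ is $k$-generic, all pieces of levels beyond $k$ are at most $\zeta|z|-(k+1)\delta$ at $x$. This has two consequences. First $\zeta|z|\ge\delta/2$, that is, $\beta|z|\ge8$. Second, every piece is at most $\zeta|z|\le\beta|z|/16$ at $x$. By \eqref{eq:wall}, we get $F_J(x)\le F(x)\le W_k(x)-5$. Near $x$, both $f$ and $\smax(F_J,W_k)$ are then equal to $W_k-1/2$.
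\end{proof}

\subsection{Counting Oracle Calls}
We draw all labels $j_k$, signs $s_{k,i}$ and shifts $r_{k,i}$ independently and uniformly.

\begin{proposition}\label{prop:hard}
Consider a method that makes $T\le mN/100$ calls to a local oracle and outputs $\hat x$. Then $f(\hat x)>\min_Qf+1/2$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
By conditioning on the seed, we may assume that the method is deterministic. We treat its output as one more query. We run the method against a simulator that learns the instance gradually, and then compare this run with the true one.

\emph{The simulator.} View each pair $(k,i)$ as a \emph{row} of $2m$ \emph{cells} $(s,r)\in\{-1,1\}\times\{0,\ldots,m-1\}$, in which the cell $(s_{k,i},r_{k,i})$ is \emph{marked}. The \emph{value} of a cell at $x$ is $-s\langle V_ke_i,x\rangle-k\delta-\mu r$, so the marked cell has value $p_{k,i}(x)$. The simulator has a current level $k$, initially $1$. It knows $j_1,\ldots,j_k$ and all marks of earlier levels, hence also $V_1,\ldots,V_k$. It learns about level $k$ by \emph{probes}, each of which asks whether one cell is marked. It never probes a cell twice, or a row whose mark it has found.

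Given a query $x$, the simulator performs a \emph{scan}. It goes through the cells of level $k$ in decreasing order of value, with ties broken in a fixed order, and probes each cell whose status it does not know. The first marked cell that it meets has value $P_k(x)$. It then continues through the remaining cells of value at least $P_k(x)-\mu$. It now knows $J=J_k(x)$ and all pieces in $J$.
\begin{itemize}
\item If level $k$ is intact at $x$, it gives the oracle's answer at $x$ for the function $\smax(F_J,W_k)$.
\item If not, and $k<N$, it is told $j_{k+1}$ and the marks of level $k$. It increases $k$ by one and scans again at the same point.
\item If not, and $k=N$, it \emph{gives up}.
\end{itemize}
There are at most $T+N$ scans in total.

\emph{The simulator rarely gives up.} Given the past, a mark of the current level that has not been found is uniform among the unprobed cells of its row. Each probe therefore succeeds with probability at least $1/(2m)$, and a scan makes at most $2m$ probes on average until it meets a marked cell. For a given row and sign, the values of the cells are spaced by $\mu$, so the rest of the scan visits at most $4m$ cells. The total number $Z$ of probes thus satisfies $\Expect Z\le6m(T+N)$.

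Call a row \emph{closed} once a probe has found its mark or it has been probed $m$ times. A probe in a row that is not closed succeeds with probability at most $1/m$. Hence the expected number of rows closed by a success is at most $\Expect Z/m$. At most $Z/m$ rows are closed in the other way.

Suppose that a scan finds that level $k$ is not intact at $x$. In each row $(k,i)$, one of the two signs has $-s\langle V_ke_i,x\rangle\ge0$. The $m$ cells with this sign have value greater than $-k\delta-\delta/4>P_k(x)$, so the scan went through all of them, and the row is closed. If the simulator gives up, all $mN$ rows are therefore closed. By Markov's inequality, this has probability at most
\[
\frac{2\,\Expect Z}{m^2N}\le\frac{12(T+N)}{mN}\le0.24 .
\]

\emph{The simulation is faithful.} Consider a scan at level $k$ and point $x$, and let $l>k$. The run up to this scan has not used $j_l$. Given this run and all the other random variables, $j_l$ is thus uniform, and $z$ is determined. By Lemma~\ref{lem:frames}(i), the point $x$ fails to be $k$-generic with probability at most $Nn/M$. For $N\ge2$, the probability that this happens in some scan is at most $(T+N)Nn/n^4\le1/n\le0.01$. For $N=1$ it cannot happen.

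With probability at least $3/4$, neither bad event occurs. By Lemma~\ref{lem:local}, all simulated answers are then the true answers for $f$, so the two runs coincide. Some level is intact at the output, and Lemma~\ref{lem:f} gives $f(\hat x)>-1/2\ge f(x_\omega)+1/2$.
\end{proof}

It remains to choose $m$ and $N$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and let $\kappa,\eps>0$ satisfy $K\triangleq\kappa/\eps\le n^2$. There are a centrally symmetric polytope $Q\subset\reals^n$ and a finite family $\mathcal F$ of objectives, with $(Q,f)\in\mathcal P_n(\kappa)$ for all $f\in\mathcal F$, such that every randomized method making at most
\[
c\,\min\Big\{K,\Big(\frac{nK}{\log n}\Big)^{1/3}\Big\}
\]
calls to a local oracle finds an $\eps$-solution with probability at most $1/2$ for some $f\in\mathcal F$.
\end{theorem}
\begin{proof}
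Let $K'=K/108$, $n'=n/(2^{20}\log n)$ and $\tau=\min\{K'/100,(n'K')^{1/3}\}$. It suffices to treat methods making at most $\tau/400$ calls.

If $\tau<100$, such a method makes no call. Take $Q=[-1,1]^n$ and $f(x)=\pm2\eps x_1$. No point is an $\eps$-solution for both signs.

Let $\tau\ge100$. If $\tau^2\ge K'$, take $m=\lfloor K'/\tau\rfloor$ and $N=\lfloor\tau^2/K'\rfloor$, so that $mN^2\le\tau^3/K'\le n'$. If $\tau^2<K'$, take $N=1$ and $m=\lfloor\sqrt{K'}\rfloor\le n$. In both cases \eqref{eq:H} holds, and
\[
m\ge100,\qquad m^2N\le K',\qquad mN\ge\tau/4 .
\]
Let $\mathcal F$ consist of the functions \eqref{eq:f} multiplied by $2\eps$. By Lemmas~\ref{lem:radius} and~\ref{lem:f}, these problems belong to $\mathcal P_n(108\,m^2N\eps)\subset\mathcal P_n(\kappa)$. By Proposition~\ref{prop:hard}, the probability of success averaged over $\mathcal F$ is at most $1/4$.
\end{proof}

The theorem does not assume invariance. It applies to any method that knows $Q$ and the family $\mathcal F$, but not which member of the family it faces.

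\section{A Nearly Optimal Invariant Method}\label{s:upper}
We now show that the dependence on $n$ and $K$ in Theorem~\ref{th:lower} is right up to the logarithm. The body $Q$ need not be symmetric here.

\subsection{Choosing Coordinates and Centers}
We work in coordinates in which the ellipsoid of minimal volume containing $Q$ is the unit ball. They are unique up to an orthogonal map. By the theorem of \citet{John48}, there are points $u_i\in Q$ and weights $\gamma_i>0$ with
\[
\sum_i\gamma_iu_iu_i^T=I,\qquad\sum_i\gamma_iu_i=0,\qquad\sum_i\gamma_i=n .
\]
In particular $0\in Q$. Let $(Q,f)\in\mathcal P_n(\kappa)$, with $A$ and $\bar x$ expressed in these coordinates. Then
\begin{equation}\label{eq:trace}
\Tr A\le\sum_i\gamma_i\|u_i-\bar x\|_A^2\le n\kappa,\qquad\mbox{and}\qquad\|x-x'\|_A^2\le4\kappa\quad\mbox{for }x,x'\in Q .
\end{equation}
The method does not know $A$ or $\kappa$.

Fix $t\ge1$. For $\Sigma\succ0$, let $E(v,\Sigma)=\{x:\|x-v\|_{\Sigma^{-1}}\le1\}$, an ellipsoid whose support function is $g\mapsto\langle g,v\rangle+\|g\|_\Sigma$. For a convex body $Z$, define
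\[
\Phi(Z)\triangleq\min_{E(v,\Sigma)\subset Z}\phi(v,\Sigma),\qquad\phi(v,\Sigma)\triangleq t|v|^2+t\Tr\Sigma-\log\det(t\Sigma)-n .
\]
We have $\phi\ge0$, because $u-\log u\ge1$ for $u>0$. The minimum is attained, and the minimizer is unique because the problem is strictly convex in $(v,\Sigma^{1/2})$. We write $\ctr(Z)$ for the optimal $v$. The next lemma is a regularized version of the volume decrease in the inscribed ellipsoid method of \citet{TKE88}.

\begin{lemma}\label{lem:center}
If $Z'\subset Z$ are convex bodies and $\ctr(Z)\notin Z'$, then $\Phi(Z')\ge\Phi(Z)+1/5$.
\end{lemma}
\begin{proof}
Let $(v,\Sigma)$ and $(v',\Sigma')$ be optimal for $Z$ and $Z'$. Write $\Sigma=SS^T$ and $\Sigma'=S\Theta^2S^T$, where $\Theta=\diag(\theta_i)\succ0$. Set $\bar v=(v+v')/2$, $b=(v'-v)/2$ and
\[
\Sigma_1=\tfrac14S(I+\Theta)^2S^T,\qquad G=S\Theta S^T,\qquad\Sigma_2=G+bb^T .
\]
We claim that $E(\bar v,\Sigma_1)$ and $E(\bar v,\Sigma_2)$ lie in the convex hull of the two optimal ellipsoids, hence in $Z$. The support function of this hull at $g$ is $\langle g,\bar v\rangle+u$, where
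\[
u=\max\big\{\|g\|_\Sigma-\langle g,b\rangle,\ \|g\|_{\Sigma'}+\langle g,b\rangle\big\}.
\]
The triangle inequality gives $\|g\|_{\Sigma_1}\le(\|g\|_\Sigma+\|g\|_{\Sigma'})/2\le u$. The Cauchy--Schwarz inequality gives $\|g\|_G^2\le\|g\|_\Sigma\|g\|_{\Sigma'}\le u^2-\langle g,b\rangle^2$, that is, $\|g\|_{\Sigma_2}\le u$. This proves the claim.

Both $\Sigma_1$ and $G$ are at most $(\Sigma+\Sigma')/2$, and $|\bar v|^2+|b|^2=(|v|^2+|v'|^2)/2$. Computing the determinants, we obtain $\Phi(Z)\le\phi(\bar v,\Sigma_j)\le(\Phi(Z)+\Phi(Z'))/2-\eta_j$ for $j=1,2$, where
\[
\eta_1=\sum_i\log\frac{(1+\theta_i)^2}{4\theta_i},\qquad\eta_2=\log\big(1+b^TG^{-1}b\big).
\]
If some $\theta_i\le1/2$, then $\eta_1\ge\log(9/8)$. Otherwise $G\preceq2\Sigma'$. Since $v\notin E(v',\Sigma')$, we then have $b^TG^{-1}b\ge1/8$, so $\eta_2\ge\log(9/8)$. In both cases $\Phi(Z')-\Phi(Z)\ge2\log(9/8)>1/5$.
\end{proof}

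\subsection{An Accelerated Level Method with an Adaptive Metric}
Algorithm~\ref{alg:gap} tries either to approach a level $\ell$ or to prove that $\ell<\min_Qf$. It maintains a localization set $X$, a metric $H$ and a center $v$. We write $E_H=\{h:\|h\|_H\le1\}$. Each iteration decreases the objective, enlarges the metric or moves the center.

\begin{algorithm}[ht]
\caption{Gap reduction.\label{alg:gap}}
\begin{algorithmic}[1]
\REQUIRE $y\in Q$, a level $\ell<f(y)$ and an integer $t\ge1$.
\STATE Set $\Delta=(f(y)-\ell)/2$, $X=Q$, $H=tI$ and $v=\ctr(X+E_H)$.
\FOR{$i=1,\ldots,20t$}
\STATE Set $z=\argmin_{u\in X}\|u-v\|_H$ and $x=y+(z-y)/t$. Call the oracle at $x$.
\STATE Replace $X$ by $\{u\in X:f(x)+\langle\nabla f(x),u-x\rangle\le\ell\}$.
\STATE If $X=\emptyset$, \textbf{return} the certificate ``$\min_Qf>\ell$''.
\STATE Set $z^+=\argmin_{u\in X}\|u-v\|_H$.
\IF{$\|z^+-v\|_H>1$}
\STATE \emph{Center step:} set $v=\ctr(X+E_H)$.
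\ELSE
\STATE Set $w=y+(z^+-y)/t$. Call the oracle at $w$.
\STATE Set $h=t(\nabla f(w)-\nabla f(x))$ and $q=\langle h,z^+-z\rangle$.
\IF{$q\le t\Delta/2$}
\STATE \emph{Descent step:} set $y=w$. If $f(y)\le\ell+\Delta$, \textbf{return} $y$.
\ELSE
\STATE \emph{Metric step:} set $H=H+gg^T$, where $g=\sqrt{8/(t\Delta q)}\,h$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

All queries lie in $Q$. A certificate is always correct, because the points of $Q$ with $f\le\ell$ satisfy every cut.

\begin{proposition}\label{prop:gap}
If $t\ge\min\{8\kappa/\Delta,(8n\kappa/\Delta)^{1/3}\}$, then Algorithm~\ref{alg:gap} returns a point or a certificate.
\end{proposition}
\begin{proof}
We count the steps of each type.

\emph{Descent steps.} We have $w-x=(z^+-z)/t$, and $z^+$ satisfies the cut at $x$. By convexity,
\begin{align*}
f(w)&\le f(x)+\langle\nabla f(w),w-x\rangle=f(x)+\langle\nabla f(x),w-x\rangle+q/t^2\\
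&\le(1-1/t)f(y)+\ell/t+\Delta/(2t).
\end{align*}
Before the step $f(y)>\ell+\Delta$, so $f(w)\le f(y)-\Delta/(2t)$. Since initially $f(y)=\ell+2\Delta$, fewer than $2t$ descent steps can occur without a return.

\emph{Metric steps.} By \eqref{eq:coco} and \eqref{eq:trace}, we have $\|h\|_{A^{-1}}^2\le q\le4\kappa$. If $t\ge8\kappa/\Delta$, there is therefore no metric step. Suppose instead that $t^3\ge8n\kappa/\Delta$. In a metric step,
\[
\|g\|_{A^{-1}}^2\le\frac8{t\Delta},\qquad\langle g,z^+-z\rangle=\sqrt{\frac{8q}{t\Delta}}>2 .
\]
The cut only shrinks $X$, so $\|z-v\|_H\le\|z^+-v\|_H\le1$ and $\|z^+-z\|_H\le2$. Hence $\|g\|_{H^{-1}}>1$, and the step at least doubles $\det H$. Write $H=tI+Y$ after $j$ metric steps. Using $\log(1+u)\le\sqrt u$, the Cauchy--Schwarz inequality and \eqref{eq:trace}, we get
\[
j\log2\le\log\det(H/t)\le\Tr\big((Y/t)^{1/2}\big)\le\sqrt{\frac{\Tr A\;\Tr(A^{-1}Y)}t}\le\sqrt{\frac{8n\kappa j}{t^2\Delta}}\le\sqrt{jt}.
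\]
In both cases, there are at most $3t$ metric steps and $\log\det(H/t)\le2t$ throughout.

\emph{Center steps.} The bodies $X+E_H$ decrease during the run, and a center step occurs only when $v\notin X+E_H$. By Lemma~\ref{lem:center}, the value of $\Phi$ at the body defining $v$ grows by at least $1/5$ at each center step. For any $u\in X$, the body $X+E_H$ contains $E(u,H^{-1})$. Since $|u|\le1$ and $H\succeq tI$,
\[
0\le\Phi(X+E_H)\le t|u|^2+t\Tr H^{-1}-n+\log\det(H/t)\le3t .
\]
There are thus at most $15t$ center steps.

Altogether, fewer than $20t$ iterations can pass without a return.
\end{proof}

\begin{theorem}\label{th:upper}
There is a deterministic affine invariant method, with inputs $Q$ and $\eps$ only, that finds an $\eps$-solution of every problem in $\mathcal P_n(\kappa)$ with at most
\[
2+C\min\big\{K,(nK)^{1/3}\big\},\qquad K=\kappa/\eps,
\]
calls to the first-order oracle, all at points of $Q$. Here $C$ is an absolute constant.
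\end{theorem}
\begin{proof}
Pass to the coordinates chosen above. Let $y$ be the point of least norm among the minimizers of $\langle\nabla f(0),\cdot\rangle$ on $Q$, and let $\underline f=f(0)+\langle\nabla f(0),y\rangle\le\min_Qf$. Two calls give $y$ and the gap $\Gamma=f(y)-\underline f$, and $\Gamma\le2\kappa$ by \eqref{eq:trace}.

While $\Gamma>\eps$, perform the following phase. Set $\ell=\underline f+\Gamma/2$, so that $\Delta=\Gamma/4$. Run Algorithm~\ref{alg:gap} from $y$ with $t=1,2,4,\ldots$ until it returns. If it returns a point, this is the new $y$. If it returns a certificate, set $\underline f=\ell$. In either case the new gap is at most $3\Gamma/4$. When $\Gamma\le\eps$, output $y$.

A run makes at most $40t$ calls. By Proposition~\ref{prop:gap}, a phase makes at most $160\,t(\Gamma)$ calls, where
\[
t(\Gamma)=\min\big\{32\kappa/\Gamma,(32n\kappa/\Gamma)^{1/3}\big\}\ge1 .
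\]
The gaps decrease geometrically and exceed $\eps$, so summing either term of the minimum gives the stated bound. Every step is uniquely defined and commutes with orthogonal maps. Since the initial coordinates are unique up to such a map, the method is affine invariant.
\end{proof}

\section{Explicit Bounds on the Price of Invariance}\label{s:price}
Let $\mathcal N_n(L,R,\eps)$ be the least $T$ for which some affine invariant method finds an $\eps$-solution of every problem in $\mathcal E_n(L,R)$, with probability at least $2/3$, in at most $T$ calls to the first-order oracle. Lemma~\ref{lem:orbit} and Theorems~\ref{th:lower} and~\ref{th:upper} give \eqref{eq:main}.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, whenever $n\ge2$ and $1\le K=LR^2/\eps\le n^2$,
\[
c\,\min\Big\{K,\Big(\frac{nK}{\log n}\Big)^{1/3}\Big\}\le\mathcal N_n(L,R,\eps)\le C\min\big\{K,(nK)^{1/3}\big\}.
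\]
The lower bound also holds for any other local oracle.
\end{corollary}

For $K\le\sqrt{n/\log n}$, the two bounds agree up to constants. The complexity is then $\Theta(K)$, which the Frank--Wolfe method attains. Since $\min\{K,(nK)^{1/3}\}\le K^{1/4}(nK)^{1/4}$, and the lower bound equals $cK$ at $K=\sqrt{n/\log n}$, we can also compare with Nesterov's method over the whole range.

\begin{corollary}\label{cor:price}
With the same constants,
\[
c\Big(\frac n{\log n}\Big)^{1/4}\le\sup_{1\le LR^2/\eps\le n^2}\ \frac{\mathcal N_n(L,R,\eps)}{\sqrt{LR^2/\eps}}\le C\,n^{1/4}.
\]
\end{corollary}

We return to the choice of norm. With an arbitrary norm and a $\sigma$-strongly convex prox function $d$, the iteration bound of \citet{Nest05} is of order $\sqrt{L\max_Qd/(\sigma\eps)}$, where $L$ is measured in that norm. Each problem of Theorem~\ref{th:lower} admits the norm $\|\cdot\|_A$ and the prox function $\|\cdot\|_A^2/2$, for which $L\max_Qd/\sigma\le\kappa/2$. Take $\kappa/\eps=\sqrt{n/\log n}$. Then any rule that selects the norm and the prox function from $Q$ and from oracle calls needs, on some objective, $\Omega((n/\log n)^{1/4})$ times as many calls as the best choice would. Against the best Euclidean norm, the bound obtained from the gauge can lose a factor $n^{1/2}$ (Example~\ref{ex:gauge}), while the method of Theorem~\ref{th:upper} loses $O(n^{1/4})$.

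\section{Conclusion}
On the standard class of smooth convex problems, affine invariance is not free. Its worst-case cost is a factor $n^{1/4}$ up to a logarithm, and in high dimension it rules out acceleration entirely. The reason is that good coordinates carry information about the objective, which an invariant method discards and then has to recover from the oracle. This does not contradict the optimality results of \citet{AGJ18}, whose classes of objectives are defined by the gauge of a fixed $\ell_p$ ball.

Several questions remain. The bounds in \eqref{eq:main} differ by up to a factor $(\log n)^{1/3}$. Our polytopes have many vertices, and we make no claim about the running time of the method in Section~\ref{s:upper}. The lower bound holds against the best norm of any kind, but the upper bound competes only with Euclidean norms, so the price of competing with all norms and prox functions may be higher. Finally, we have not treated H\"older continuous gradients.

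\end{document}
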